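# When the Moment-SOS Hierarchy on a Product of Spheres Always Has Finite Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halaseh, Magron and Skomra proved that the moment-SOS hierarchy on a product of spheres has finite convergence for a generic multihomogeneous objective. We ask for which dimensions and multidegrees it has finite convergence for *every* objective. We answer this for all even multidegrees, and for arbitrary multidegrees on all but finitely many products of spheres. For the best rank one approximation of real tensors, we decide all formats but two. Finite convergence always holds for matrices and in the formats $2\times p\times q$, $3\times p\times q$ and $2\times2\times p\times q$. It fails for some tensor in every other format, except possibly $4\times4\times4$ and $2\times2\times2\times2\times2$.

## 1 Introduction

Fix integers $n_i\ge2$ and $d_i\ge1$ for $i\in[m]$, and set $\mathcal S=\mathbb S^{n_1-1}\times\dots\times\mathbb S^{n_m-1}$. Let $f$ be a real polynomial that is homogeneous of degree $d_i$ in the block of variables $\mathbf x_i\in\mathbb R^{n_i}$, for each $i$. We call $(n_1,\dots,n_m;d_1,\dots,d_m)$ the *format* of $f$, and identify formats that differ by a permutation of the blocks. For the problem
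$$f_{\min}=\min\{f(\mathbf x)\mid \mathbf x\in\mathcal S\},\tag{1.1}$$
the moment-SOS hierarchy gives bounds $f^k_{\rm sos}\le f^k_{\rm mom}\le f_{\min}$. It has *finite convergence* if both bounds equal $f_{\min}$ for some $k$.

By [6], this happens for generic $f$ in every format. Structured objectives need not be generic, so it is natural to ask when the assumption can be dropped. We call a format *terminating* if the hierarchy has finite convergence for every $f$ of that format. The answer is governed by the *residual dimension*
$$\rho=\min\Big\{\sum_{i\notin I}(n_i-1)\ \Big|\ I\subseteq[m],\ \sum_{i\in I}d_i\le2\Big\}.$$
This is the dimension that remains after discarding one quadratic block or at most two linear blocks.

**Theorem 1.1.** *Every format satisfying the following condition is terminating:*
$$\rho\le2,\quad\text{or the format is }(4;4),\quad\text{or it is }(4,n;2,1)\text{ for some }n.\tag{$*$}$$
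*Conversely, a terminating format satisfies $(*)$ in each of the following cases:*

*(a) all $d_i$ are even;*

*(b) all $d_i$ equal $1$, and $(n_1,\dots,n_m)$ is neither $(4,4,4)$ nor $(2,2,2,2,2)$;*

*(c) $m\ge6$ or $\max_i n_i\ge16$.*

When all $d_i=1$, problem (1.1) is equivalent to finding a best rank one approximation of a real tensor [6, 10]. Listing the formats with $\rho\le2$ gives the following.

**Corollary 1.2.** *The hierarchy for the best rank one approximation has finite convergence for every matrix and every tensor of format $2\times p\times q$, $3\times p\times q$ or $2\times2\times p\times q$. In every other format, except possibly $4\times4\times4$ and $2\times2\times2\times2\times2$, there is a tensor for which no relaxation order is exact.*

**Remark 1.3.** The classification is not complete. The undecided formats have an odd $d_i$ and live on finitely many products of spheres; see Section 7.

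### Related Works

Generic finite convergence is due to Nie [9] for general polynomial optimization, to Huang [8] for forms on one sphere, and to Halaseh, Magron and Skomra [6] for (1.1). Scheiderer showed that nonnegative polynomials on compact nonsingular surfaces are sums of squares [15], and that this fails in dimension at least three [14]. The negative result does not prescribe the format of the objective. Indeed, Theorem 1.1 contains terminating formats of every dimension. Choi, Lam and Reznick [4] classified the formats in which every nonnegative multiform is a sum of squares of forms. Theorem 1.1(a) is the corresponding classification modulo the sphere equations.

The sufficiency of $(*)$ is a short deduction from the matrix version of Scheiderer's theorem, due to Dritschel, Klep, McCullough and Volčič [5], and from Benoist's theorem on quartics in three variables [2]. Our main contribution is the converse. For even degree on a single sphere, it is classical.

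Most of the even counterexamples are homogenizations of forms of Choi and Lam [3], a device that goes back to Straus (see [2]). For the format $(2,3;4,4)$ we use Benoist's idea [2] of an obstruction at a nonreal point, with a new example of lower degree. The tensor counterexamples need further constructions, because a multilinear form cannot be given a prescribed Taylor expansion at a maximizer. Three of them perturb a sum of squares, in the spirit of Hilbert's method [13].

### Outline

Section 2 reformulates finite convergence and compares formats. Section 3 proves the sufficiency of $(*)$. Sections 4, 5 and 6 prove parts (a), (b) and (c) of the converse. Section 7 lists what remains open.

## 2 Preliminaries

### 2.1 The Moment-SOS Hierarchy

The equations $\|\mathbf x_i\|^2=1$ define a smooth irreducible complex variety in which $\mathcal S$ is Zariski dense. Hence the quotient $\mathbb R[\mathcal S]$ of the polynomial ring by these equations is a domain, and it is the ring of polynomial functions on $\mathcal S$. We say that a function is *SOS on $\mathcal S$* if it is a sum of squares in $\mathbb R[\mathcal S]$. The next lemma is standard; see [7] for more general statements.

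**Lemma 2.1.** *If $f-f_{\min}$ is SOS on $\mathcal S$, then the hierarchy has finite convergence. Otherwise $f^k_{\rm mom}<f_{\min}$ for every order $k$.*

*Proof.* The first claim is immediate. For the second, let $v$ be an $L^2(\mathcal S)$-orthonormal basis of the polynomial functions of degree at most $k$. The cone $\{v^TGv\mid G\succeq0\}$ is closed, since $\int v^TGv=\operatorname{tr}G$. So some linear functional $L$ on the functions of degree at most $2k$ is nonnegative on this cone and negative at $f-f_{\min}$. After adding a small multiple of the integral and rescaling, we have $L(1)=1$. Then $L$ is feasible for the moment relaxation and $L(f)<f_{\min}$. ∎

### 2.2 Witnesses

Replacing $f$ by $-f$, we work with maxima. A *witness* is a multihomogeneous $f$ with $\max_{\mathcal S}f=\max_{\mathcal S}|f|=1$ such that $1-f$ is not SOS on $\mathcal S$. A format is terminating if and only if it has no witness. Indeed, if some $d_i$ is odd, then $\max f=\max|f|$ automatically. If all are even, we can arrange this by adding a multiple of $\prod_i\|\mathbf x_i\|^{d_i}$.

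The *leading form* of a real analytic germ is its lowest nonzero homogeneous part. The leading form of a sum of squares is a sum of squares of forms. We call a witness *local* if, for some analytic germ $\gamma:(\mathbb R^k,0)\to\mathcal S$, the leading form of $(1-f)\circ\gamma$ is not a sum of squares.

One format *dominates* another if it arises from it by increasing some $n_i$, increasing some $d_i$ by even numbers, and adding blocks.

**Lemma 2.2.**

1. *If a format has a witness, then so does every format that dominates it. The same holds for local witnesses.*
2. *If a format has a witness, then so does the format obtained by merging two blocks $(n;d)$ and $(n';d')$ into one block $(n+n';d+d')$.*
3. *If $(n_1,\dots,n_m;1,\dots,1)$ has a local witness, then $(n_1,\dots,n_m;d_1,\dots,d_m)$ has a witness for all $d_1,\dots,d_m$.*

*Proof.* (1) Add unused variables, multiply by $\|\mathbf x_i\|^2$, or multiply by a power of a coordinate of the new block. The new polynomial has absolute value at most $1$, and it restricts to $f$ on a copy of $\mathcal S$.

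(2) Call the two blocks $x,y$, and let $\alpha=\sqrt{d/(d+d')}$ and $\beta=\sqrt{d'/(d+d')}$. On the merged product, both $f$ and $|f|$ have maximum $\alpha^d\beta^{d'}$. The substitution $(x,y)\mapsto(\alpha x,\beta y)$ pulls $\alpha^d\beta^{d'}-f$ back to $\alpha^d\beta^{d'}(1-f)$.

(3) After rotations, every component of $\gamma(0)$ is $e_0=(1,0,\dots,0)$. The map
$$\pi_d(x_0,x')=\Big(\operatorname{Re}(x_0+\mathrm i\|x'\|)^d,\ \frac{x'}{\|x'\|}\operatorname{Im}(x_0+\mathrm i\|x'\|)^d\Big)$$
is polynomial and homogeneous of degree $d$. It maps the sphere to itself, fixes $e_0$, and is a local diffeomorphism there. So $\gamma$ lifts, and $f(\pi_{d_1}(\mathbf x_1),\dots,\pi_{d_m}(\mathbf x_m))$ is a local witness. ∎

### 2.3 Eliminating a Linear Block

Maximizing over a linear block produces a norm, as in [10]. This also preserves the existence of a certificate.

**Lemma 2.3.** *Let $F:\mathcal S\to\mathbb R^n$ be a multihomogeneous map with $\max\|F\|=1$, and let $f=\langle F,z\rangle$. Then $1-f$ is SOS on $\mathcal S\times\mathbb S^{n-1}$ if and only if $1-\|F\|^2$ is SOS on $\mathcal S$. If the leading form of $1-\|F\|^2$ along some analytic germ is not a sum of squares, then $f$ is a local witness.*

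*Proof.* Set $\nu=\|F\|^2$. The identity $2(1-f)=\|z-F\|^2+(1-\nu)$ gives one direction.

Suppose that $1-f$ is SOS. Substituting $z=\pm F/t$ shows that $1-t$ and $1+t$ are sums of squares in the ring $\mathbb R[\mathcal S][\nu^{-1}][t]/(t^2-\nu)$. So their product is of the form $1-\nu=\sum_j(p_j+q_jt)^2$, which gives $1-\nu=\sum_j(p_j^2+\nu q_j^2)$ in $\mathbb R[\mathcal S][\nu^{-1}]$. Thus $\nu^{2k}(1-\nu)$ is SOS on $\mathcal S$ for some $k\ge1$, and so is
$$1-\nu=\nu^{2k}(1-\nu)+(1+\nu+\dots+\nu^{2k-1})(1-\nu)^2.$$

For the last claim, lift the germ by $z=F/\|F\|$. Along the lift, $1-f=(1-\nu)/(1+\|F\|)$. ∎

## 3 Terminating Formats

We use two known results.

**Theorem 3.1** ([5, Theorem 3.1 and Remark 3.2]). *Let $X$ be a nonsingular irreducible affine surface over $\mathbb R$ with $X(\mathbb R)$ compact. Every symmetric matrix over $\mathbb R[X]$ that is positive semidefinite on $X(\mathbb R)$ equals $B^TB$ for some matrix $B$ over $\mathbb R[X]$.*

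**Theorem 3.2** ([2, Theorem 2.4]). *A nonnegative polynomial of degree at most $4$ in $\mathbb R[t_1,t_2,t_3]$ is a sum of squares in the localization at every maximal ideal.*

*Proof of the sufficiency of $(*)$.* Suppose that $\rho\le2$, and let $I$ attain the minimum defining $\rho$. The product $X$ of the spheres outside $I$ is a point, $\mathbb S^1$, $\mathbb S^2$ or $\mathbb S^1\times\mathbb S^1$. The conclusion of Theorem 3.1 holds for all four, in the first two cases by restriction from the torus.

- If $I$ is empty, then $\max f-f$ is a nonnegative function on $X$, hence SOS.
- If $I$ is one quadratic block $y$, then $\max f-f=y^TMy$ with $M\succeq0$ on $X$, which is SOS.
- If $I$ consists of one or two linear blocks, normalize $f\neq0$ and eliminate one of them by Lemma 2.3. The function $1-\|F\|^2$ is then of one of the two preceding kinds.

For the format $(4;4)$, we must show that a nonnegative quartic form $p(x_0,\dots,x_3)$ is SOS on $\mathbb S^3$. A maximal ideal $\mathfrak m$ of $\mathbb R[\mathbb S^3]$ omits some coordinate, say $x_0$. Substituting $t_j=x_j/x_0$ in Theorem 3.2 shows that $p$ is a sum of squares in $\mathbb R[\mathbb S^3]_{\mathfrak m}$. Hence there are finitely many $u_j,a_j\in\mathbb R[\mathbb S^3]$ such that each $u_j^2p$ is SOS and $\sum_j a_ju_j^2=1$.

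We now apply Scheiderer's local-global argument [15]. The function $U=\sum_j u_j^2$ is positive on $\mathbb S^3$. If the polynomial $\phi$ is uniformly close to $1/U$, then all $b_j=\phi+a_j(1-\phi U)$ are strictly positive on $\mathbb S^3$, hence SOS by Putinar's theorem [12]. Since $\sum_j b_ju_j^2=1$, the function $p=\sum_j b_ju_j^2p$ is SOS.

Finally, Lemma 2.3 reduces the format $(4,n;2,1)$ to $(4;4)$. ∎

## 4 Even Multidegrees

Theorem 1.1(a) reduces to nine formats.

**Proposition 4.1.** *Each of the following formats contains a nonnegative form that has a zero on $\mathcal S$ and is not SOS on $\mathcal S$:*
$$\begin{gathered}(4;6),\quad(2,2,2;4,4,4),\quad(4,4;2,2),\quad(2,3,3;2,2,2),\\ (5;4),\quad(4,2;4,2),\quad(3,2,2;4,2,2),\quad(2,2,2,2;2,2,2,2),\\ (2,3;4,4).\end{gathered}\tag{4.1}$$

We will use the following forms, which are nonnegative and are not sums of squares [3]:
$$\begin{aligned}C(x;y)&=\sum_{i=1}^3x_i^2y_i^2-2\sum_{1\le i<j\le 3}x_iy_ix_jy_j+x_1^2y_2^2+x_2^2y_3^2+x_3^2y_1^2,\\ Q(a,b,c,w)&=C(w,b,a;a,c,w)=a^4+b^2c^2+c^2w^2+w^2b^2-4abcw,\\ S(a,b,c)&=a^4b^2+b^4c^2+c^4a^2-3a^2b^2c^2.\end{aligned}$$
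The last format in (4.1) is handled by a different obstruction.

**Lemma 4.2.** *For $u\in\mathbb R^2$ and $y=(y_0,y_1,y_2)$, set $D=u_1^2+2u_2^2$ and $\ell=\|u\|^2(y_1+y_2)-Dy_0$. The form*
$$P=\|u\|^4y_1^2y_2^2+(y_1^2+y_2^2)\ell^2-\|u\|^2y_0y_1y_2\ell$$
*has minimum $0$ on $\mathbb S^1\times\mathbb S^2$ and is not SOS there.*

*Proof.* Set $q_1=y_2\ell$, $q_2=y_1\ell$ and $q_3=-y_1y_2$. On the product of spheres we have $D=1+u_2^2\ge1$ and $Dy_0=y_1+y_2-\ell$. Hence
$$P=\Big(1-\frac1{2D}\Big)(q_1^2+q_2^2+q_3^2)+\frac1{2D}(q_1+q_2+q_3)^2\ge0.\tag{4.2}$$

In the complexified product of spheres, $P$ vanishes on the curves
$$\Gamma_1=\{y_2=\ell=0\},\qquad\Gamma_2=\{y_1=\ell=0\},\qquad\Gamma_3=\{y=(1,0,0)\}.$$
The curve $\Gamma_3$ is the complex circle. The other two are isomorphic to its double cover $(1+D^2)y_0^2=1$, which is irreducible because $1+D^2$ has simple zeros on the complex circle. Each curve has infinitely many real points. So if $P=\sum_jg_j^2$ on $\mathbb S^1\times\mathbb S^2$, every $g_j$ vanishes on all three complex curves.

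Consider the complex point $u=(\sqrt2,\mathrm i)$, $y=(1,0,0)$. There $D$ has a simple zero on the circle. Hence $(y_1,y_2,\ell)$ are local holomorphic coordinates, in which the three curves are the axes. Every $g_j$ therefore vanishes to order at least two, and $P$ to order at least four. But the leading term of $P$ at this point is $-y_1y_2\ell$, a contradiction. ∎

**Remark 4.3.** At a real zero of $P$, exactly two of $y_1,y_2,\ell$ vanish. By (4.2), the minimizers form six disjoint circles, and the Hessian is positive definite in the normal directions. So the Morse condition on the minimizers used in [6] cannot be weakened to the Morse–Bott condition.

*Proof of Proposition 4.1.* Let $H$ be a nonnegative form that is not a sum of squares. Suppose its variables are split into groups of sizes $n_i-1$, with degree at most $d_i$ in the $i$th group, where $d_i$ is even. Homogenize each group to degree $d_i$ with one new variable. The result is nonnegative, and its leading form on $\mathcal S$ at $(e_0,\dots,e_0)$ is $H$. So it is not SOS on $\mathcal S$.

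For the first row of (4.1), take $H=S$, $S$, $C$ and $C(w,x_2,x_3;y_1,y_2,w)$, respectively. The last form has degree two in each of the groups $w$, $(x_2,x_3)$, $(y_1,y_2)$, and it specializes to $Q$.

For the second row, write $Q$ in the basis $(1,1,1,1)$, $(0,1,0,0)$, $(0,0,1,0)$, $(0,0,0,1)$. Both $Q$ and its gradient vanish at these vectors. So the resulting quartic has degree at most two in each variable.

The third row is Lemma 4.2. ∎

*Proof of Theorem 1.1(a).* Consider an even format with $\rho\ge3$, other than $(4;4)$. By Lemma 2.2, it suffices to show that it dominates a format in (4.1). Let $q$ be the number of quadratic blocks, and let $t$ be the total dimension of the other spheres.

If $q+t\ge4$, the format dominates one of dimension four in which the circles have degree $2$ and the other spheres have degree $4$. Such a format lies in the second row of (4.1), or is $(3,3;4,4)$, which dominates $(2,3;4,4)$.

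If $q=0$ and $t\le3$, then $t=\rho=3$. The format dominates $(4;6)$, $(2,3;4,4)$ or $(2,2,2;4,4,4)$.

If $q\ge1$ and $q+t\le3$, then $\rho>t+q-1$, so two quadratic blocks have $n_i\ge3$. The format dominates $(2,3,3;2,2,2)$ if $m\ge3$, and $(4,4;2,2)$ if $m=2$. ∎

## 5 Tensor Formats

In this section all $d_i$ equal $1$. Coordinates are numbered from $0$, and $r=1/\sqrt2$.

**Proposition 5.1.** *The formats $4\times4\times5$, $\ 2\times3\times3\times3$, $\ 2\times2\times2\times2\times3$ and $2\times2\times2\times2\times2\times2$ have local witnesses.*

The next three subsections prove this. Each constructs a multilinear form, shows that its maximum is $1$, and finds a four dimensional germ whose quartic leading form is not a sum of squares.

### 5.1 Three Factors

For $x,y\in\mathbb R^4$, set $\delta=rx_1y_1-\frac12x_2y_2+rx_3y_3$, $F_0=x_0y_0-\delta$, and
$$\begin{aligned}F_1&=rx_1y_0-x_3y_2,&F_2&=rx_1y_0+x_0y_1+rx_2y_3,\\ F_3&=rx_0y_3-x_2y_1,&F_4&=rx_0y_3+x_3y_0+rx_1y_2,\\ F_5&=\tfrac12(x_2y_0+x_0y_2)-x_1y_3,\quad&F_6&=\tfrac{\sqrt3}2(x_2y_0-x_0y_2).\end{aligned}$$
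In $R=\|x\|^2\|y\|^2-\sum_{j=0}^6F_j^2$, all terms containing $x_0$ or $y_0$ cancel, leaving
$$R=\sum_{i=1}^3x_i^2y_i^2-\delta^2+\tfrac12x_1^2y_2^2+\tfrac12x_2^2y_3^2+x_3^2y_1^2.$$
This form is nonnegative, since
$$2R=C(x_1,-rx_2,x_3;y_1,y_2,y_3)+x_2^2y_2^2+\tfrac12x_2^2y_3^2+x_3^2y_1^2.$$
Define the bilinear map $F=(F_0,\ r(F_1+F_3),\ r(F_2+F_4),\ F_5,\ F_6)$. On $\mathbb S^3\times\mathbb S^3$,
$$1-\|F\|^2=R+\tfrac12(F_1-F_3)^2+\tfrac12(F_2-F_4)^2\ge0,$$
with equality at $(e_0,e_0)$.

Near that point, the equations $F_1=F_3$ and $F_2=F_4$ define a smooth germ with tangent space $x_1=y_3$, $x_3=y_1$. In the coordinates $(a,b,c,w)=(x_3,x_2,y_2,x_1)$, the leading form of $1-\|F\|^2$ on the germ is
$$a^4+\tfrac34b^2c^2+\tfrac12w^2(b^2+c^2)+\sqrt2\,abcw.$$
Suppose this is a sum of squares of quadratic forms. As $b^4,c^4,w^4$ are absent, these forms do not involve $b^2,c^2,w^2$. As $a^2b^2,a^2c^2,a^2w^2$ are absent, they then do not involve $ab,ac,aw$. So $abcw$ cannot occur, a contradiction. By Lemma 2.3, $\langle F,z\rangle$ is a local witness of format $4\times4\times5$.

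### 5.2 Four Factors

For $w\in\mathbb S^1$ and $x,y\in\mathbb S^2$, set
$$\begin{aligned}A_0&=x_0y_0-x_1y_1,&A_1&=r(x_1y_0+x_0y_1-x_0y_2),\\ D&=r(x_1+x_2)y_2,\quad&A_2&=r(x_1y_0+x_0y_1+x_0y_2).\end{aligned}$$
Then
$$1=A_0^2+A_1^2+A_2^2+D^2+\tfrac12(x_1-x_2)^2y_2^2+x_2^2y_0^2+x_2^2y_1^2.$$
For a parameter $\lambda\ge1$, set
$$\begin{aligned}G_0&=w_0A_0-w_1A_1,&G_1&=w_0A_1+w_1A_0,\\ G_2&=w_0A_2+\lambda w_1D,\quad&G_3&=w_1A_2-\lambda w_0D,\end{aligned}$$
and $H=(3G_1+4G_2)/5$. The trilinear map $F=\big(G_0,\ w_0x_2y_0,\ (4G_1-3G_2)/5\big)$ satisfies $1-\|F\|^2=P_\lambda$, where
$$P_\lambda=H^2+G_3^2+(w_1x_2y_0)^2+(x_2y_1)^2+\tfrac12(x_1-x_2)^2y_2^2-(\lambda^2-1)D^2.\tag{5.1}$$

**Lemma 5.2.** *If $\lambda>1$ is close enough to $1$, then $P_\lambda\ge0$.*

*Proof.* It suffices to show that $D^2\le KP_1$ for some constant $K$. Indeed, $H$ and $G_3$ change by $O((\lambda-1)|D|)$ as $\lambda$ moves away from $1$, so that $|P_\lambda-P_1|=O((\lambda-1)P_1)$ uniformly.

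Take $\lambda=1$, and suppose that $D\ne0$ and $P_1=o(D^2)$ along a sequence of points. The third, fourth and fifth squares in (5.1) give
$$x_1/x_2\to1,\qquad D\sim\sqrt2\,x_2y_2,\qquad y_1=o(y_2),\qquad w_1y_0=o(y_2).$$
From $G_3=o(D)$ we get $w_1A_2=w_0D+o(D)$. Since $w_1x_1y_0=o(D)$, it follows that $w_1x_0(y_1+y_2)=O(D)$, so $w_1x_0=O(x_2)$. Hence
$$\begin{aligned}w_1(A_1+A_2)&=2r(w_1x_1y_0+w_1x_0y_1)=o(D),\\ w_1^2A_0&=(w_1x_0)(w_1y_0)-w_1^2x_1y_1=o(D).\end{aligned}$$
Therefore $w_1G_1=-w_0^2D+o(D)$ and $w_1G_2=D+o(D)$. This gives $5w_1H=(4-3w_0^2)D+o(D)$, contradicting $H=o(D)$. ∎

Fix such a $\lambda$. At $(e_0,e_0,e_0)$ we have $P_\lambda=0$, and $H=0$ defines a smooth germ with tangent space $7(x_1+y_1)+y_2+3\sqrt2\,w_1=0$. Use the coordinates $(a,b,c,t)=(x_1,x_2,y_2,w_1)$. The linear part of $A_2$ on the germ is $\ell=\frac37(\sqrt2\,c-t)$, and the leading form of $P_\lambda$ is
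$$\begin{aligned}&\big(t\ell-\lambda r(a+b)c\big)^2+(bt)^2+b^2\Big(a+\frac{c+3\sqrt2\,t}7\Big)^2\\&\qquad+\tfrac12(a-b)^2c^2-\tfrac12(\lambda^2-1)(a+b)^2c^2.\end{aligned}\tag{5.2}$$
The five quadrics squared here form a basis of $\mathcal V=\operatorname{span}(t\ell,ac,ab,bc,bt)$. So (5.2) has an indefinite Gram matrix on $\mathcal V$.

This Gram matrix is unique, because $t\ell,ac,ab,bc,bt$ satisfy no quadratic relation. To see this, split a relation by its degree in $b$. The parts of degree $0$ and $2$ are trivial by the algebraic independence of $t\ell,ac$ and of $a,c,t$. The part of degree $1$ reads $t\ell\,L_1+ac\,L_2=0$ with linear forms $L_1,L_2$. It is trivial because $t\ell$ and $ac$ are coprime.

Now suppose that (5.2) is a sum of squares of quadrics. As $a^4,b^4,c^4,a^2t^2$ are absent, the quadrics do not involve $a^2,b^2,c^2,at$. They also vanish on the line $a=b=\ell=0$, so they lie in $\mathcal V$. This gives a positive semidefinite Gram matrix on $\mathcal V$, a contradiction. By Lemma 2.3, $\langle F,z\rangle$ is a local witness of format $2\times3\times3\times3$.

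### 5.3 Five and Six Factors

We treat both formats at once, writing quaternions as $V=V_0+V_1\mathbf i+V_2\mathbf j+V_3\mathbf k$. From four points $(a_0,a),(b_0,b),(p_0,p),(q_0,q)$ of $\mathbb S^1$, form the unit quaternions
$$x=a_0+a\mathbf i,\qquad y=b_0+b\mathbf j,\qquad Y=p_0q_0+r(pq_0-p_0q)\mathbf i+r(pq_0+p_0q)\mathbf j+pq\,\mathbf k.$$
For five factors, set $\theta=0$ and $Z=z_0+z_1\mathbf i+z_2\mathbf j$ with $z\in\mathbb S^2$. For six factors, set $\theta=1$ and $Z=g_0h_0+gh_0\mathbf i+g_0h\,\mathbf j+gh\,\mathbf k$ with $(g_0,g),(h_0,h)\in\mathbb S^1$. In both cases $Z$ is a unit quaternion, and
$$2Y_0Y_3=Y_2^2-Y_1^2,\qquad Z_0Z_3=\theta Z_1Z_2,\qquad|Z_3|\le\|(Z_1,Z_3)\|\,\|(Z_2,Z_3)\|.\tag{5.3}$$
With $V=yY$, define the multilinear forms
$$f_0=\tfrac13\langle Z,\ xyY+yYx+Yxy\rangle,\qquad G=a(Z_1V_3-Z_3V_1).$$
On $\mathcal S$ we have $1-f_0=\eta^2$, where $\eta\ge0$ and
$$6\eta^2=\|Z-xyY\|^2+\|Z-yYx\|^2+\|Z-Yxy\|^2.$$

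**Lemma 5.3.** *There is a constant $K$ such that $G\le K\eta^2$ on $\mathcal S$.*

*Proof.* We have $xZ-Zx=x(Z-Vx)-(Z-xV)x=O(\eta)$. Likewise $yZ-Zy=O(\eta)$, using $Yx$ in place of $V$. In coordinates,
$$a\,(Z_2,Z_3)=O(\eta),\qquad b\,(Z_1,Z_3)=O(\eta).\tag{5.4}$$
From $V=\bar xZ+O(\eta)$ we obtain
$$V_1=a_0Z_1-aZ_0+O(\eta),\qquad V_2=a_0Z_2+O(\eta),\qquad V_3=a_0Z_3+O(\eta).\tag{5.5}$$
Hence $G=a^2Z_0Z_3+O(\eta|aZ_1|+\eta^2)$. Since $a^2Z_0Z_3=\theta(aZ_1)(aZ_2)$, this gives $G=O(\eta|aZ_1|+\eta^2)$.

If the lemma fails, there is thus a sequence of points with $\eta>0$ and $G/\eta^2\to+\infty$, and along it $\delta=\eta/|aZ_1|\to0$. Set $\tau=|a|+|Z_1|\le2$, so that $\eta\le\delta\tau^2$. By (5.3)–(5.5),
$$b,\ Z_2,\ V_2=O(\delta\tau),\qquad Z_3,\ V_3=O(\delta\tau^2),\qquad V_1=O(\tau).$$
From $Y=\bar yV$ we get
$$Y_2=b_0V_2-bV_0=O(\delta\tau),\qquad Y_3=b_0V_3+bV_1=O(\delta\tau^2).$$
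Then (5.3) gives $Y_1=o(\tau)$. In particular $Y_0^2\to1$ and $b_0^2\to1$. Moreover, $V_1=b_0Y_1+bY_3=o(\tau)$, so
$$Z_1=a_0V_1+aV_0+O(\eta)=ab_0Y_0+o(\tau).$$
Consequently $|a|\sim|Z_1|\sim\tau/2$, $\ aZ_1b_0/Y_0\sim\tau^2/4$ and $\eta\sim\delta\tau^2/4$. Using (5.3) once more,
$$\begin{aligned}G&=\frac{aZ_1b_0}{2Y_0}(Y_2^2-Y_1^2)-aZ_1bY_1-aZ_3(b_0Y_1+bY_3)\\&=-\big(\tfrac18+o(1)\big)(\tau Y_1)^2+O(\eta\,|\tau Y_1|)+O(\eta^2).\end{aligned}$$
Completing the square shows that $G/\eta^2$ is bounded above, a contradiction. ∎

So for small $\varepsilon>0$, the form $f=f_0+\varepsilon G$ has maximum $1$. It is attained at $(e_0,\dots,e_0)$, where $x=y=Y=Z=1$.

Near that point, the equations $Z_1=(Vx)_1$ and $Z_2=(Vx)_2$ define a smooth germ with coordinates $a$, $b$, $u=Z_1$, $v=Z_2$. On it, the linear parts of $Y_1,Y_2,V_1,V_2$ are $u-a,\ v-b,\ u-a,\ v$. We have $V_3=b_0Y_3-bY_1$ and $(Vx)_3=a_0V_3-aV_2$. So by (5.3), the quadratic part of $(Vx)_3-Z_3$ is
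$$\kappa=\tfrac12(v-b)^2-\tfrac12(u-a)^2+ab-bu-av-\theta uv.$$
The real parts of the unit quaternions $Vx$ and $Z$ differ only in order at least four. Thus, modulo terms of order three,
$$yYx-Z=\kappa\,\mathbf k,\qquad xyY-yYx=2av\,\mathbf k,\qquad Yxy-yYx=2bu\,\mathbf k.$$
The leading form of $1-f$ on the germ is therefore
$$T=\tfrac16\big(\kappa^2+(\kappa+2av)^2+(\kappa+2bu)^2\big)-\varepsilon\,au\big(\kappa+(1+\theta)av\big).$$

**Lemma 5.4.** *The quartic $T$ is not a sum of squares.*

*Proof.* Suppose that $T=\sum_j\sigma_j^2$. On the planes $\{a=b=0\}$, $\{a=u=0\}$ and $\{u=v=0\}$ we have $T=\kappa^2/2$, and $\kappa$ equals
$$\tfrac12(v^2-u^2)-\theta uv,\qquad\tfrac12(v-b)^2,\qquad\tfrac12(b^2-a^2)+ab,$$
respectively. Each is a product of two real linear forms. Since $|\sigma_j|\le|\kappa|$ on these planes, $\sigma_j$ is a constant multiple of $\kappa$ on each of them. Consecutive planes meet in the $v$-axis and the $b$-axis, on which $\kappa$ is nonzero. So the three constants have a common value $\alpha_j$, and $\sum_j\alpha_j^2=1/2$.

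On the plane $\{b=v=0\}$ we have $\kappa=-\frac12(u-a)^2$ and $T=\kappa^2/2-\varepsilon au\kappa$. There the binary quadratic form $\sigma_j-\alpha_j\kappa$ vanishes on the $u$-axis, the $a$-axis and the line $u=a$, so it is zero. Hence $T=\kappa^2/2$ on this plane, contradicting $\varepsilon>0$. ∎

Thus $f$ is a local witness in both formats, which completes the proof of Proposition 5.1.

*Proof of Theorem 1.1(b).* Order the blocks so that $n_1\le\dots\le n_m$, and suppose that $\rho=\sum_{i\le m-2}(n_i-1)\ge3$. Assume the format is not one of the two excluded ones. Then it dominates the first, second, third or fourth format of Proposition 5.1 according as $m=3$, $m=4$, $m=5$ or $m\ge6$. By Lemma 2.2(1), it has a local witness. ∎

## 6 Arbitrary Multidegrees

We use the Barvinok–Pataki bound [1, 11]: if $c$ affine equations have a positive semidefinite solution, then they have one whose rank $k$ satisfies $k(k+1)/2\le c$.

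*Proof of Theorem 1.1(c).* If $m\ge6$, Proposition 5.1 and Lemma 2.2(1),(3) give a witness. So assume that $n_m\ge16$ and that $(*)$ fails.

*Case $d_m\ge3$.* Merging the three blocks of $4\times4\times5$ gives a witness of format $(13;3)$. Our format dominates either $(13;3)$ or $(5;4)$.

*Case $d_m=2$.* The first $m-1$ spheres have total dimension at least $\rho\ge3$. So the tensor format $n_1\times\dots\times n_{m-1}\times4\times5$ has residual dimension at least three. By the proof of part (b), it has a local witness. Raise the first $m-1$ degrees to $d_1,\dots,d_{m-1}$ by Lemma 2.2(3), and merge the last two blocks into $(9;2)$. Our format dominates the result.

*Case $d_m=1$.* The even format $(n_1,\dots,n_{m-1};2d_1,\dots,2d_{m-1})$ has residual dimension at least $\rho\ge3$, and it is not $(4;4)$. By the proof of part (a), it dominates some format $(n'_1,\dots,n'_l;2k_1,\dots,2k_l)$ in (4.1). After reordering, $n'_i\le\min(n_i,5)$ and $k_i\le d_i$.

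Let $P$ be the form given by Proposition 4.1 for that format. Since $\prod_i\|\mathbf x_i\|^{2k_i}$ has a positive definite Gram matrix, $\prod_i\|\mathbf x_i\|^{2k_i}-\varepsilon P$ is a sum of squares for small $\varepsilon>0$. The spaces of forms in (4.1) have dimension at most $135$, so $16$ squares suffice. This gives a map $F$ of multidegree $(k_1,\dots,k_l)$, with values in $\mathbb R^{16}$, such that $1-\|F\|^2=\varepsilon P$ on the product of spheres.

Identify $\mathbb R^{16}$ with $\mathbb O^2$, where $\mathbb O$ denotes the octonions, and embed each $\mathbb R^{n'_i}$ isometrically in $\mathbb O$. Multiplying $F$ by $\mathbf x_i$ raises its $i$th degree by one and preserves $\|F\|$ on the spheres. So we may take $F$ of multidegree $(d_1,\dots,d_l)$. By Lemma 2.3, $\langle F,z\rangle$ is a witness of format $(n'_1,\dots,n'_l,16;d_1,\dots,d_l,1)$, which our format dominates. ∎

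## 7 Further Work

We do not know whether the tensor formats $4\times4\times4$ and $2\times2\times2\times2\times2$ are terminating. Both lie exactly on the boundary: every tensor format strictly dominated by one of them is terminating, and no tensor format strictly dominating one of them is.

The constant $16$ in Theorem 1.1(c) has not been optimized. Removing it would require understanding small formats of odd degree. For example, cubic forms on $\mathbb S^{n-1}$ give a terminating format for $n\le3$ and not for $n\ge13$, and we do not know the threshold.

Finally, the proof in Section 3 gives no bound on the order of convergence. It would be useful to bound this order in terms of the tensor for the formats $3\times p\times q$ and $2\times2\times p\times q$.
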